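# Lipschitz Density-Ratios and the Worth of a Second Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose we hold $n$ draws from $Q$ and $N$ draws from $P$. Both distributions are unknown and live on a space of intrinsic dimension $d$. Their ratio $f=dQ/dP$ is $\beta$-Hölder, $\beta\le 1$, and bounded away from $0$ and $\infty$. How many additional draws from $Q$ is the second sample worth?

We determine the largest $k$ for which the data can be turned into $n+k$ points whose joint law is close, in total variation, to $Q^{n+k}$. Up to constants, it is
$$\min\Big\{N,\quad \sqrt n\; n^{\beta/(2\beta+d)},\quad \sqrt n\;N^{4\beta/(4\beta+3d)}\Big\}.$$
This can be polynomially more than is guaranteed by estimating $f$ optimally and then resampling. The last term matters exactly when $d>4\beta$. In that regime, every optimal procedure must *discard genuine draws from $Q$*. The rate is attained by a procedure that uses only distances between data points and knows neither $\beta$ nor $d$.

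## 1 INTRODUCTION

A density-ratio lets data from one distribution $P$ stand in for data from another distribution $Q$. Kpotufe [1] showed that a $\beta$-Hölder ratio can be estimated at the rate $(n\wedge N)^{-\beta/(2\beta+d)}$, up to logarithms. This holds however irregular $P$ and $Q$ are, with $d$ the intrinsic dimension, and with tuning done from the data.

In that setting the ratio is learnable, while $Q$ itself cannot be learned in total variation. From the $Q$-sample alone one cannot produce even one new point that is sure to lie in the support. The $P$-sample supplies such points, but with the wrong frequencies.

We ask how far this can be repaired, by counting the additional draws from $Q$ that the two samples can simulate. This measures the worth of the $P$-sample for all downstream tasks at once. If $Q^{n+k}$ is simulated within total variation $\delta$, then any method designed for $n+k$ draws can be run on the simulated sample, and its risk under any $[0,1]$-valued loss changes by at most $\delta$.

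**Results.** We give matching upper and lower bounds on $k$ for all $n$ and $N$. They show the following.

- The two sample sizes play different roles, unlike in estimation. The worth of the $P$-sample is always $o(n)$, and its order stops growing by $N=n^{5/6}$.
- For $d\le4\beta$, each draw from $P$ is worth a constant fraction of a draw from $Q$ until the worth saturates. For $d>4\beta$ there is an intermediate regime, with exponent $4\beta/(4\beta+3d)$.
- In the intermediate regime, procedures that keep all the genuine $Q$-draws are polynomially suboptimal.
- No knowledge of smoothness, dimension or support is needed.

**Paper outline.** Section 2 discusses earlier work and explains the rate informally. Section 3 gives the setup and the procedure, and Section 4 states the theorems. Section 5 derives them from lemmas that are proved in the appendix.

## 2 DETAILED OVERVIEW AND PRIOR WORK

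The information in additional observations was studied by Le Cam [2]. The problem of turning $n$ draws into $n+k$ was posed as *sample amplification* by Axelrod, Garg, Sharan and Valiant [3]. They showed that $k\asymp n/\sqrt K$ for distributions on $K$ points. They also showed, for Gaussians, that requiring the output to contain the input is costly.

The same authors and Han [4] developed general methods, and found $k\asymp n^{5/6}$ for Lipschitz densities on $[0,1]$ that are bounded below. In our terms this is the case $\beta=d=1$ with $P$ known and uniform. We use two ideas from that work: hiding approximate draws among genuine ones by shuffling, and summing one-coordinate tests to get lower bounds in product models.

On the density-ratio side, Holzmann and Meister [5] extended the rate of [1] to all $\beta$ for Lebesgue densities, without logarithms, and noted its optimality in each sample size. To our knowledge, amplification from a second sample, with both distributions unknown, has not been studied.

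**Estimating first.** These works suggest a natural method: estimate $f$, thin the $P$-sample by rejection, and shuffle the accepted points into the $Q$-sample. Shuffling hides $k$ points whose density has relative error $\varepsilon$ as long as $k\varepsilon\lesssim\sqrt n$. The resulting guarantee is
$$k\asymp\min\big\{N,\ \sqrt n\,(n\wedge N)^{\beta/(2\beta+d)}\big\}.\tag{1}$$
Our rate is polynomially larger whenever $N=n^\nu$ with $(2\beta+d)/(2\beta+2d)<\nu<1$.

**Why discard.** Divide the space into $M$ small cells of equal $Q$-mass. Each cell should gain $\tau=k/M$ points on average. A cell holds about $B\sim\mathrm{Poi}(b)$ points of the $P$-sample, and we have only a rough estimate $\hat b$ of $b$.

When $M\gg N$, most cells have $B=0$ and cannot gain anything. Adding $\tau B/\hat b$ points on average leaves a bias of first order in $b-\hat b$. We instead make a net change of
$$\tau\Big(\frac{2B}{\hat b}-\frac{B(B-1)}{\hat b^2}\Big),\qquad\text{whose mean is }\ \tau-\tau\Big(1-\frac b{\hat b}\Big)^2 .$$
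Thus isolated $P$-points are accepted at twice the natural rate, and genuine $Q$-points are deleted wherever two $P$-points collide. Removing bias by counting close pairs is familiar from functional estimation [6, 7]. Here the correction has to be carried out on the sample itself, without distorting its joint law.

With $\theta=k/\sqrt n$, there are three main costs in squared Hellinger distance:

- variation of $f$ within cells costs $\theta^2M^{-2\beta/d}$;
- estimating the $Q$-masses of the cells costs $\theta^2M/n$;
- the variance added by the deletions costs $\theta^4M^3/N^4$.

Balancing the first against each of the others gives the two nontrivial terms of the rate. Our lower bound shows that no procedure avoids these trade-offs.

## 3 PRELIMINARIES

### 3.1 Data and Distributions

We observe independent samples $\mathbf X_Q\sim Q^n$ and $\mathbf X_P\sim P^N$ on a metric space $(\mathcal X,\rho)$ of diameter at most $1$. Balls $B(x,r)$ are closed.

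**Assumption 1 (Covering dimension).** For some $d\ge1$ and $C_0$, and every $0<r\le1$, the space $\mathcal X$ is covered by $C_0r^{-d}$ balls of radius $r$.

**Assumption 2 (The ratio).** For some $\lambda>0$, $0<\beta\le1$ and $F>1$, the derivative $f=dQ/dP$ satisfies $1/F\le f\le F$ and $|f(x)-f(x')|\le\lambda\rho(x,x')^\beta$ on $\mathcal X$.

**Definition 1.** A *$k$-amplifier* is a randomized map from $(\mathbf X_Q,\mathbf X_P)$ to $\mathcal X^{n+k}$. Its *error* is the supremum, over pairs $(P,Q)$ satisfying Assumption 2, of the total variation distance between the law of its output and $Q^{n+k}$. It is *append-only* if its output always contains $\mathbf X_Q$ as a multiset.

We write $s=\beta/d\in(0,1]$ and
$$\kappa(n,N)=\min\big\{N,\ \sqrt n\,n^{s/(1+2s)},\ \sqrt n\,N^{4s/(3+4s)}\big\}.$$
The squared Hellinger distance $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ is jointly convex and subadditive over products. It satisfies $\mathrm{TV}^2\le H^2\le\ln(1+\chi^2)$.

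### 3.2 Basic Procedure

We need cells that are small in diameter but not too small in mass. We combine the density nets of [8] with farthest-first traversal [9]. Ties are broken by index.

**Definition 2 (Cells and groups).** Let $n_0$ sample points, a mass $\alpha\in(0,1]$ and an integer $M$ be given. Let $R(x)$ be the distance from $x$ to its $\lceil n_0\alpha\rceil$-th nearest sample point.

Scan the sample in increasing order of $R$. Retain a point $z$ if it is farther than $2R(z)$ from all points retained before. Then reorder the retained points so that each is as far as possible from the set of its predecessors. Define

- $\pi_0(x)$, the retained point nearest to $x$;
- $\pi_1(x)$, the point nearest to $\pi_0(x)$ among the first $M$ retained points;
- $\pi_2(x)$, the point nearest to $\pi_1(x)$ among the first $\lceil\sqrt M\rceil$.

If there are fewer retained points than required, use all of them. The level sets of $\pi_1$ are the *cells* $V_i$. The level sets of $\pi_2$ are the *groups*.

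**Procedure 1 (Add and discard).**

SETUP. The inputs are $k$, $F$ and a tolerance $\eta\in(0,1)$. Put
$$k_1=k+\frac{2\sqrt n}{\eta},\qquad \theta=\frac{k_1}{\eta\sqrt n},\qquad M=\Big\lceil \frac n{\theta^2}\Big\rceil,\qquad \alpha=\max\Big\{\Big(\frac\theta N\Big)^{4/3},\frac{\ln^2n}{n}\Big\},$$
and $n_0=\lfloor n/3\rfloor$, $N_0=\lfloor N/2\rfloor$.

PROCEDURE. If $N<\theta\sqrt n$, append $k$ points of $\mathbf X_P$ to $\mathbf X_Q$, shuffle, and stop. Otherwise:

1. *Partition.* Build cells and groups from the first $n_0$ points of $\mathbf X_Q$.

2. *Estimate.* Let $\hat Q$ be the empirical law of the next $n_0$ points of $\mathbf X_Q$, and $\hat P$ that of the first $N_0$ points of $\mathbf X_P$. For a cell $V_i$ in group $G$, let $\hat f_i$ be $\hat Q(G)/\hat P(G)$ clipped to $[1/F,F]$, with $\hat f_i=F$ if $\hat P(G)=0$. Put
$$\hat\tau_i=k_1\hat Q(V_i),\qquad \hat b_i=N_0\hat Q(V_i)/(2\hat f_i).$$

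3. *Edit.* Take the next $\mathrm{Poi}(n_0/2)$ points of $\mathbf X_Q$ as the *working set*, and the next $\mathrm{Poi}(N_0/2)$ points of $\mathbf X_P$ as *candidates*. Let $B_i$ be the number of candidates in $V_i$. Round
$$g_i(B_i)=\hat\tau_i\Big(\frac{2B_i}{\hat b_i}-\frac{B_i(B_i-1)}{\hat b_i^2}\Big)$$
at random, without bias, to an adjacent integer $W_i$. If $W_i>0$, add $W_i$ of the candidates in $V_i$ to the working set. If $W_i<0$, delete $|W_i|$ working points in $V_i$, or all of them if there are fewer. These choices are uniform and independent across cells.

4. *Output.* List the first $2n_0$ points of $\mathbf X_Q$, then the edited working set in random order, then the unused points of $\mathbf X_Q$. Return the first $n+k$ entries.

If a step cannot be carried out, return anything.

## 4 MAIN RESULTS

### 4.1 The Optimal Rate

**Theorem 1 (Achievability).** Let $0<\delta<1$. There exist $\eta=\eta(\delta,F)$ and $c=c(\delta,F,\lambda,\beta,d,C_0)>0$ such that, under Assumption 1, Procedure 1 has error at most $\delta$ whenever $1\le k\le c\,\kappa(n,N)$.

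**Theorem 2 (Optimality).** Let $\mathcal X=[0,1]^d$ with the sup metric, and let $0<\delta<1$. There exists $C=C(\delta,F,\lambda,\beta,d)$ such that, for all $n,N\ge1$, every $k$-amplifier with error at most $\delta$ has $k\le C\kappa(n,N)$.

**Remark 1 (Regimes).** A weighted geometric mean of the first two terms of $\kappa$ equals $\sqrt n\,N^{2s/(1+4s)}$. For $s\ge1/4$ this is at most the third term, which is therefore redundant. For $d>4\beta$, the third term is the smallest exactly when
$$n^{(4\beta+3d)/(6d)}\le N\le n^{(4\beta+3d)/(8\beta+4d)}.\tag{2}$$

**Remark 2 (Tuning).** The procedure does not use $\lambda$, $\beta$, $d$, $C_0$ or the support, which may be an unknown subset of $\mathbb R^D$. No constant depends on $D$. The unknown parameters only determine how large a request $k$ can be met.

### 4.2 The Need to Discard

**Theorem 3 (Append-only amplifiers).** In the setting of Theorem 2, every append-only $k$-amplifier with error at most $\delta$ has
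$$k\le C\min\big\{N,\ \sqrt n\,n^{s/(1+2s)},\ \sqrt n\,N^{s}\big\}.$$
Conversely, under Assumption 1, an append-only amplifier with error at most $\delta$ exists whenever $1\le k\le c\min\{N,\ \sqrt n\,n^{s/(1+2s)},\ \sqrt n\,(N/\ln^2 2n)^{s}\}$.

For $d<4\beta$, discarding is therefore unnecessary. For $d>4\beta$ we have $s<4s/(3+4s)$, so refusing to discard costs a power of $n$ throughout (2). For example, take a Lipschitz ratio with $d=8$ and $n^{7/12}\le N\le n^{7/10}$:

| Method | Additional draws |
|---|---|
| Estimating first, as in (1) | $\sqrt n\,N^{1/10}$ |
| Best append-only amplifier, up to logarithms | $\sqrt n\,N^{1/8}$ |
| Best amplifier | $\sqrt n\,N^{1/7}$ |

## 5 ANALYSIS OVERVIEW

### 5.1 Basic Tools

The first lemma is the shuffling bound of [4].

**Lemma 1 (Shuffling).** Randomly permute $j$ draws from $P'$ together with $x-j$ draws from $Q'$, all independent. The resulting law $\mu$ satisfies $H^2(\mu,Q'^{\,x})\le\chi^2(P'\|Q')\,j^2/x$.

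The approximation error of the partition is measured by
$$\mathcal B=\int(f-f\circ\pi_1)^2\,dP+\int(f-f\circ\pi_2)^4\,dP .$$
Let $\omega(\alpha)$ equal $\alpha^{2s}$, $\alpha\ln(e/\alpha)$ or $\alpha$, according as $s<1/2$, $s=1/2$ or $s>1/2$.

**Lemma 2 (Cells).** Apply Definition 2 to $n_0=\lfloor n/3\rfloor$ draws from $Q$, with $\ln^2n/n\le\alpha\le1$. With probability tending to $1$ as $n\to\infty$, uniformly in $Q$, $\alpha$ and $M$, every cell has $Q$-mass at least $\alpha/2$. Moreover,
$$\mathbb E\,\mathcal B\le C(F,\lambda,\beta,d,C_0)\,\big(M^{-2s}+\omega(\alpha)\big).$$

The next lemma lets us hide the deletions. Its main feature is that the variance of the edit enters squared.

**Lemma 3 (Edited Poisson counts).** There are absolute constants $c_0,C>0$ such that the following holds. Let $A\sim\mathrm{Poi}(a)$, let $W$ be an independent integer variable, and let $0\le\tau\le c_0a$. Then
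$$H^2\big((A+W)_+,\mathrm{Poi}(a+\tau)\big)\le C\Big[\frac{(\mathbb EW-\tau)^2}{a}+\frac{(\operatorname{Var}W+\mathbb E|W|)^2}{a^2}+\mathbb P(|W-\tau|>\sqrt a)+e^{-c_0a}\Big].$$

### 5.2 Error of the Procedure

In this subsection and in the proof of Lemma 4, implied constants depend only on $F$.

We extend both samples to infinite i.i.d. sequences, and check at the end that the added points are not used. Given Steps 1 and 2, the working set and the candidates are then independent Poisson processes. In particular, the edited cells are independent.

Let $P_i,Q_i$ be the conditional laws on $V_i$, and put
$$q_i=Q(V_i),\qquad f_i=\frac{q_i}{P(V_i)},\qquad \xi_i=\frac{\hat Q(V_i)}{q_i}-1,\qquad \chi_i^2=\chi^2(P_i\|Q_i),$$
$$a_i=n_0q_i/2,\qquad b_i=N_0P(V_i)/2,\qquad \tau_i=k_1q_i,\qquad \gamma=k_1/N.$$
Let $\mathcal E$ be the event that $q_i\ge\alpha/2$ and $|\xi_i|\le1/2$ for every cell.

**Lemma 4 (One cell).** Suppose that $\theta\sqrt n\le n\wedge N$, that $n$ is large, and that $\eta$ is small in terms of $F$. Condition on an outcome of Steps 1 and 2 in $\mathcal E$. Let $H_i$ be the Hellinger distance between the edited working set in $V_i$ and a Poisson process of intensity $(a_i+\tau_i)Q_i$. Then
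$$H_i^2\lesssim\frac{\tau_i^2}{a_i}\Big(\chi_i^2+\xi_i^2+(\hat f_i-f_i)^4\Big)+\frac{\tau_i^2+\gamma^4}{a_i^2}+e^{-c_0a_i}.$$

*Proof of Theorem 1.* Fix a small $\eta$. We write $o(1)$ for quantities that tend to $0$ as $c\to0$, uniformly in $n,N,k,P,Q$. Since $1\le k\le cn$, we have $n\ge1/c$.

Suppose first that $N<\theta\sqrt n=k/\eta+2\sqrt n/\eta^2$. As $k\le cN$, for $c\le\eta/2$ this gives $k\le4c\sqrt n/\eta^2$. Since $\chi^2(P\|Q)\le F$, Lemma 1 shows that the error is $o(1)$.

From now on $N\ge\theta\sqrt n\ge\sqrt n$. The bound on $k$ then gives
$$\theta=o\big(n^{s/(1+2s)}\big),\qquad \theta=o\big(N^{4s/(3+4s)}\big).\tag{3}$$
In particular $\theta\le n^{1/3}$. By Lemma 2 and Chernoff's bound, $\mathbb P(\mathcal E)=1-o(1)$.

*Approximation.* By (3), $\theta^2M^{-2s}\le\theta^{2+4s}n^{-2s}=o(1)$. If $s<1/2$, then (3) also gives
$$\theta^2\omega(\alpha)\le\theta^{2+8s/3}N^{-8s/3}+\theta^2(\ln^2n/n)^{2s}=o(1).$$
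If $s\ge1/2$, the same conclusion follows from $\alpha\le n^{-2/3}$ and $\theta^2=o(n^{2/3})$. At $s=1/2$ the logarithm is absorbed because $\theta^2=o(\sqrt n)$. Hence $\theta^2\,\mathbb E\mathcal B=o(1)$.

*Estimation.* The number $f_i$ is the $P_i$-mean of $f$, and $\chi_i^2\le F^2\operatorname{Var}_{P_i}f$. Thus $\sum_i q_i\chi_i^2\lesssim\mathcal B$.

Let $G(i)$ be the group of $V_i$, and write $f_G=Q(G)/P(G)$. Conditional expectations contract $L_4(P)$, so $\sum_iq_i(f_i-f_{G(i)})^4\lesssim\mathcal B$. Because of the clipping, $|\hat f_i-f_G|$ is bounded and
$$|\hat f_i-f_G|\lesssim|\hat Q(G)/Q(G)-1|+|\hat P(G)/P(G)-1|,\qquad G=G(i).$$
Binomial variances, together with $M\le2n/\theta^2$ and $N\ge\theta\sqrt n$, now give
$$\mathbb E\sum_iq_i\Big(\chi_i^2+\xi_i^2+(\hat f_i-f_i)^4\Big)\lesssim\mathbb E\mathcal B+\frac Mn+\frac{\sqrt M}{N}\lesssim\frac{1+o(1)}{\theta^2}.\tag{4}$$

*Summing over cells.* We have $\tau_i^2/a_i\asymp\eta^2\theta^2q_i$. On $\mathcal E$ there are at most $\min(M,2/\alpha)$ cells, so
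$$\sum_i\frac{\tau_i^2}{a_i^2}\lesssim\frac{M\eta^2\theta^2}{n}\lesssim\eta^2,\qquad \sum_i\frac{\gamma^4}{a_i^2}\lesssim\frac{\eta^4\theta^4}{N^4\alpha^3}\le\eta^4,\qquad\sum_ie^{-c_0a_i}=o(1).$$
Lemma 4 and (4) yield $\mathbb E[\mathbb 1_{\mathcal E}\sum_iH_i^2]\lesssim\eta^2+o(1)$. Therefore, on average over Steps 1 and 2, the conditional law of the edited working set is within total variation $O(\eta)+o(1)$ of a Poisson process of intensity $(n_0/2+k_1)Q$.

*The output.* The unused tail of the $Q$-sequence is i.i.d. and independent of everything listed before it. The points of a Poisson process with intensity proportional to $Q$, in random order and followed by such a tail, form an i.i.d. sequence from $Q$. So the list in Step 4 is within $O(\eta)+o(1)$ of an i.i.d. sequence.

Its first $n+k$ entries can be computed from the actual data unless a Poisson size in Step 3 exceeds the available sample, or the working set gains fewer than $k$ points. The first event has probability $o(1)$. The second requires the size of the working set, before or after editing, to deviate by $\sqrt n/\eta$ from $n_0/2$ or from $n_0/2+k_1$, respectively. By the Poisson approximation and Chebyshev's inequality, this has probability $O(\eta)+o(1)$.

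The total error is $O(\eta)+o(1)$. Choose $\eta$ in terms of $(\delta,F)$, and then choose $c$. □

### 5.3 Lower Bounds

Let $\epsilon_0=\min\{1,\lambda/20,\sqrt F-1\}$ and $M_n=\lfloor(2\epsilon_0^2n)^{1/(1+2s)}\rfloor$. In this subsection $M$ is any integer with $1\le M\le M_n$. Put
$$a=\frac{2n}M,\qquad b=\frac{2N}M,\qquad \epsilon=\epsilon_0M^{-s},\qquad u=\frac{k}{M(a+\sqrt a/2)}.$$
Then $a^{-1/2}\le\epsilon\le1$ and $u\asymp k/n$.

We reduce amplification to a problem about counts. Draw parameters $\vartheta_i=(a_i,b_i)$, $i\le M$, independently and uniformly from
$$\Theta=\{a,\ a+\sqrt a\}\times\{b,\ (1+\epsilon)b\}.$$
Given these, draw independent $A_i\sim\mathrm{Poi}(a_i)$, $B_i\sim\mathrm{Poi}(b_i)$ and $Z_i^*\sim\mathrm{Poi}((1+u)a_i)$.

A *rule* is a randomized map from $(A_i,B_i)_{i\le M}$ to integers $(Z_i)_{i\le M}$ with $0\le Z_i\le A_i+B_i$. It is *append-only* if also $Z_i\ge A_i$. Let $\Delta_M$ be the infimum, over rules, of the total variation distance between $(\vartheta,Z)$ and $(\vartheta,Z^*)$. Let $\Delta_1$ be the same quantity for a single coordinate, with $a,b,\epsilon,u$ unchanged.

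**Lemma 5 (Reduction to counts).** If a $k$-amplifier on $[0,1]^d$ has error at most $\delta<1$, then $k\le N$ and
$$\Delta_M\le\delta+C(k/n+1/n+1/N)$$
for an absolute constant $C$.

**Lemma 6 (Many cells).** $\Delta_M\ge1-3\exp(-2M\Delta_1^2/9)$.

Both lemmas also hold when amplifiers and rules are restricted to be append-only. The next lemma is the core of the lower bound.

**Lemma 7 (One cell).** Let $u\le1$. The following hold with absolute implied constants.

(i) $u\lesssim\Delta_1$.

(ii) If $b\le1/2$ and $ua\le1$, then $u\sqrt a\lesssim\Delta_1/\epsilon+b\sqrt{\Delta_1}$.

(iii) For append-only rules, (ii) holds without the term $b\sqrt{\Delta_1}$.

*Proof of Theorem 2.* Constants may now depend on $(\delta,F,\lambda,\beta,d)$. Lemma 5 gives $k\le N$. Since $\kappa\ge1$, this also settles the case of bounded $N$.

Assume that $n$ and $N$ are large. By dropping outputs, replace $k$ with $k\wedge\lfloor n^{0.9}\rfloor$. Lemma 5 then gives $\Delta_M\le(1+\delta)/2$, and Lemma 6 gives
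$$\Delta_1\lesssim M^{-1/2}\qquad\text{for every }M\le M_n.\tag{5}$$
Taking $M=M_n$ in Lemma 7(i), we obtain
$$k\lesssim n/\sqrt{M_n}\asymp\sqrt n\,n^{s/(1+2s)}\le n^{5/6}.\tag{6}$$
For large $n$, the replacement therefore did not change $k$. An amplifier for $n$ gives one for any larger $n$ by passing the extra points through. So (6) also shows that $k\lesssim1$ when $n$ is bounded.

By Remark 1, it remains to obtain the third term of $\kappa$ when $s<1/4$. Suppose $4N\le M\le M_n$. Then $b\le1/2$, $ua\le k/M\le1$ and $u\sqrt a\asymp k/\sqrt{nM}$. Lemma 7(ii) and (5) give
$$k/\sqrt n\lesssim M^s+NM^{-3/4}.\tag{7}$$
Take $M=\lceil4N^{4/(3+4s)}\rceil\ge4N$. If $M\le M_n$, then (7) gives $k/\sqrt n\lesssim N^{4s/(3+4s)}$. If $M>M_n$, the same bound follows from (6), which reads $k/\sqrt n\lesssim M_n^s$. □

### 5.4 Append-only Amplifiers

*Proof of Theorem 3.* By Theorem 2, we need only show $k\lesssim\sqrt n\,N^s$, and we may assume that $n,N$ are large and $k\lesssim n^{5/6}$. Then (5) holds for append-only rules. If $4N\le M_n$, apply Lemma 7(iii) with $M=4N$. Otherwise use (6).

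For the converse we modify Procedure 1. Its branch $N<\theta\sqrt n$ is already append-only. In the other branch, build the cells with $\alpha=\ln^2n/(n\wedge N)$ and compute $\hat Q$ as before. Draw $k$ cells independently with probabilities $\hat Q(V_i)$. For each, take the next unused point of $\mathbf X_P$ in that cell. Shuffle these $k$ points into the last $n-2n_0$ points of $\mathbf X_Q$.

On $\mathcal E$ we have $NP(V_i)\gtrsim\ln^2n$ and, for small $c$, $k\hat Q(V_i)\le NP(V_i)/4$. By Chernoff's bound, no cell runs out of points, except with probability $o(1)$. With an infinite $P$-sequence, the selected points are conditionally i.i.d. from $\tilde Q=\sum_i\hat Q(V_i)P_i$, and
$$\chi^2(\tilde Q\|Q)=\sum_iq_i\big(\xi_i^2+(1+\xi_i)^2\chi_i^2\big).$$
By Lemma 1, the squared error is $O\big(\eta^2(1+\theta^2\mathbb E\mathcal B)\big)+o(1)$.

As before, $\theta^2M^{-2s}=o(1)$. For $s<1/2$, the assumed bound on $k$ gives $\theta^2\omega(\alpha)=o(1)$. For $s\ge1/2$, we have $\theta^2\omega(\alpha)\lesssim\theta n^{-1/2}\ln^3n=o(1)$. Lemma 2 completes the proof. □

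## 6 FINAL REMARKS

The accuracy with which a density-ratio can be estimated does not determine how well one sample can substitute for the other. In Procedure 1, the error of the ratio estimate enters only at second order. What limits the substitution when $d>4\beta$ is that points can be added only where the $P$-sample falls, while they can be removed anywhere.

Three questions remain. We assumed that $f$ is bounded below, and the one-sample results of [4] indicate that the rate changes if $f$ may vanish. We treated only first-order smoothness, as in [1]. Finally, for $d\ge4\beta$ our bounds for append-only amplifiers can differ by a logarithmic factor. The unrestricted rate has no such gap.

## A LEMMAS FOR ACHIEVABILITY

*Proof of Lemma 1.* Write $\chi^2=\chi^2(P'\|Q')$, and let $S,S'$ be independent uniform $j$-subsets of $\{1,\dots,x\}$. Then
$$1+\chi^2(\mu\|Q'^{\,x})=\mathbb E(1+\chi^2)^{|S\cap S'|}\le\sum_l\binom jl\Big(\frac{j\chi^2}{x}\Big)^l\le e^{\chi^2j^2/x}.\qquad\square$$

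*Proof of Lemma 2.* Two retained points $z,z'$ are more than $2\max(R(z),R(z'))$ apart. So $\pi_0=z$ on $B(z,R(z))$, and every cell contains such a ball.

Condition on one sample point $z$. The union of all balls centered at $z$ with mass below $\alpha/2$ has mass at most $\alpha/2$. If $Q(B(z,R(z)))<\alpha/2$, this union contains at least $n_0\alpha-1$ other sample points. By Chernoff's bound, that has probability $e^{-\Omega(\ln^2n)}$. A union bound over $z$ proves the first claim.

The function $R$ is $1$-Lipschitz. Any $x$ has a sample point $z$ within $R(x)$, and $z$ has a retained point within $2R(z)\le4R(x)$. Thus $\rho(x,\pi_0(x))\le5R(x)$.

If a retained point is at distance $r>0$ from the first $j$ retained points, then the first $j+1$ are $r$-separated. Assumption 1 then gives $r\le2(C_0/j)^{1/d}$. Applying this with $j=M$ and $j=\lceil\sqrt M\rceil$, and using $R\le1$, we get
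$$\mathcal B\le C\Big(M^{-2s}+\int R^{2\beta}dQ\Big).$$

For $Y\sim\mathrm{Bin}(n_0,q)$ we have $\mathbb E\frac1{Y+1}\le\frac1{n_0q}$, so $\mathbb P(Y<\lceil n_0\alpha\rceil)\le C\alpha/q$. Hence, for an independent $X\sim Q$,
$$\mathbb P(R(X)>r)\le C\alpha\,\mathbb E\frac1{Q(B(X,r))}\le C'\alpha r^{-d}.$$
The last step is Lemma 3 of [1]: each ball of an $(r/2)$-cover contributes at most $1$ to the expectation. Integrating $\min(1,C'\alpha r^{-d})$ against $d(r^{2\beta})$ over $(0,1]$ gives $\mathbb ER(X)^{2\beta}\le C\omega(\alpha)$. □

*Proof of Lemma 3.* We may assume that $a$ is large and $(\mathbb EW-\tau)^2\le a$, since otherwise the bound is trivial. Let $p_m$ be the $\mathrm{Poi}(m)$ mass function, $a'=a+\tau$, and $I=\{x:|x-a'|\le a/8\}$.

Fix $x\in I$ and an integer $j$ with $|j-\tau|\le\sqrt a$. Put $z=(x-a')/\sqrt{a'}$, $w=(j-\tau)/\sqrt{a'}$ and $y=x-a-j$. By Stirling's formula, for $m\in\{a,a+j\}$,
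$$\ln p_m(m+y)=y-(m+y)\ln(1+y/m)-\tfrac12\ln\big(2\pi(m+y)\big)+O(1/a).$$
At fixed $y$, the explicit terms have $m$-derivative $O(y^2/a^2+1/a)$ between these two values of $m$. Hence
$$\ln\frac{p_a(x-j)}{p_{a+j}(x)}=O\Big(\frac{|j|(1+z^2)}a\Big).$$
This includes $j=0$, where the left side vanishes. Also,
$$\ln\frac{p_{a+j}(x)}{p_{a'}(x)}=-(j-\tau)+x\ln\Big(1+\frac{j-\tau}{a'}\Big)=wz+O(w^2).$$
Now $|w|\le1$, and $|j|/a\le c_0+a^{-1/2}$ is as small as we wish. Adding and exponentiating gives
$$\frac{p_a(x-j)}{p_{a'}(x)}=1+wz+O\Big(\big(w^2+|j|/a\big)e^{z^2/10}\Big).\tag{8}$$

Let $\mu$ be the law of $(A+W)_+$ and let $E=\{|W-\tau|\le\sqrt a\}$. Define $\tilde\mu(x)=\mathbb 1_I(x)\,\mathbb E[p_a(x-W)\mathbb 1_E]$. Since $\tilde\mu\le\mu$, the distance $H^2(\mu,\tilde\mu)$ is at most the missing mass, which is at most $\mathbb P(E^c)+Ce^{-c_0a}$. Also,
$$H^2(\tilde\mu,p_{a'})\le p_{a'}(I^c)+\sum_{x\in I}p_{a'}(x)\Big(\frac{\tilde\mu(x)}{p_{a'}(x)}-1\Big)^2,\qquad p_{a'}(I^c)\le Ce^{-c_0a}.$$
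On $I$, Stirling's formula gives $p_{a'}(x)\le Ca^{-1/2}e^{-z^2/3}$. Averaging (8) over $j=W$ therefore bounds the sum by a constant times
$$\mathbb P(E^c)^2+\big(\mathbb E[w\mathbb 1_E]\big)^2+\big(\mathbb Ew^2+\mathbb E|W|/a\big)^2 .$$
To conclude, use $|\mathbb E[w\mathbb 1_E]|\le|\mathbb Ew|+2\mathbb Ew^2$, together with $\mathbb Ew^2\le(\mathbb Ew)^2+\operatorname{Var}W/a$ and $|\mathbb Ew|\le1$. □

*Proof of Lemma 4.* We drop the index $i$, except on $f_i,\hat f_i,P_i,Q_i$. On $\mathcal E$ we have $\hat b\asymp b$, $\hat\tau\asymp\tau\asymp\gamma b$ and $\gamma\le\eta$. For small $\eta$, it follows that $\hat\tau/\hat b\le1/4$ and $\tau\le c_0a$. For integers $B\ge0$,
$$g(B)\le2\hat\tau B/\hat b\le B,\qquad g(B)=\frac{\hat\tau}{\hat b^2}B(2\hat b+1-B)\le\frac{\hat\tau}{\hat b^2}(\hat b^2+2\hat b)\le\hat\tau+\tfrac12.\tag{9}$$
In particular, there are always enough candidates.

*Moments of the edit.* Put $\zeta=1-b/\hat b$, so that $|\zeta|\lesssim|\xi|+|\hat f_i-f_i|\lesssim1$. We have the identity
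$$g(B)=\hat\tau(1-\zeta^2)+\frac{2\hat\tau\zeta}{\hat b}(B-b)-\frac{\hat\tau}{\hat b^2}\big((B-b)^2-B\big).\tag{10}$$
The variables $B-b$ and $(B-b)^2-B$ are centered, with variances $b$ and $2b^2$.

Unbiased rounding gives $\mathbb E[\,|W|\mid B]=|g(B)|$ and $\operatorname{Var}(W\mid B)\le|g(B)|$. Moreover, $\mathbb E|g(B)|\le\hat\tau(2b/\hat b+b^2/\hat b^2)\lesssim\tau$. Therefore
$$|\mathbb EW-\tau|\lesssim\tau\big(|\xi|+(\hat f_i-f_i)^2\big),\qquad \mathbb E|W|\lesssim\tau,\qquad\operatorname{Var}W\lesssim\tau+\gamma^2.\tag{11}$$

*Large edits.* We claim that
$$\mathbb P(|W-\tau|>\sqrt a)\lesssim\frac{(\mathbb EW-\tau)^2}{a}+\frac{\tau^2+\gamma^4}{a^2}.\tag{12}$$
This is trivial if $|\mathbb EW-\tau|>\sqrt a/3$. Otherwise, since $a$ is large, the event implies $|g(B)-\mathbb Eg(B)|>\sqrt a/3$.

If $b\ge1$, then (10) bounds the fourth central moment of $g(B)$ by $O(\gamma^4b^2)=O(\tau^2)$, and Markov's inequality gives (12).

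If $b<1$, then $|g(B)-\mathbb Eg(B)|\lesssim\gamma(1+B^2)/b$. Put $L=b\sqrt a/\gamma$. By the choice of $\alpha$,
$$L^2\gtrsim\frac{N^4\alpha^3}{\eta^2\theta^2}\ge\frac1{\eta^2}.$$
For small $\eta$, the event thus forces $B\ge j$ for an integer $j\ge4$ with $j\gtrsim\sqrt L$. Its probability is at most $b^j/j!\lesssim b^4/L^4=\gamma^4/a^2$. This proves (12).

*Locations within the cell.* Let $\mu$ be the law of the edited configuration. Let $\mu'$ be the law obtained if added points are drawn from $Q_i$ instead of $P_i$. Under $\mu'$ the points are i.i.d. from $Q_i$ given their number, which is $(A+W)_+$ with $A\sim\mathrm{Poi}(a)$ independent of $W$. So Lemma 3, (11) and (12) bound the distance from $\mu'$ to the target as required. It remains to show that $H^2(\mu,\mu')\lesssim\chi^2\tau^2/a$.

By (9) and (11), there is $\tau_0=\tau_0(F)>0$ such that $\tau<\tau_0$ implies $W\le1$ and $\mathbb P(W=0)\ge1/2$.

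If $\tau\ge\tau_0$, then $W_+\lesssim\tau$ by (9). Condition on $(A,W)$ and use convexity and Lemma 1:
$$H^2(\mu,\mu')\le\chi^2\,\mathbb E\frac{W_+^2}{A+1}\lesssim\frac{\chi^2\tau^2}a .$$

If $\tau<\tau_0$, let $\nu$ be the law of a Poisson process of intensity $aQ_i$, so that $\mu'\ge\nu/2$. Adding one point of $Q_i$-density $h$ to this process gives a law with $\nu$-density $a^{-1}\sum_xh(x)$, the sum being over the configuration. Hence $\mu-\mu'$ has $\nu$-density
$$\frac{\mathbb P(W=1)}a\sum_x\Big(\frac{dP_i}{dQ_i}(x)-1\Big).$$
Under $\nu$ the sum has second moment $a\chi^2$. Therefore $H^2(\mu,\mu')\le\chi^2(\mu\|\mu')\le2\,\mathbb P(W=1)^2\chi^2/a\lesssim\chi^2\tau^2/a$. □

## B LEMMAS FOR OPTIMALITY

*Proof of Lemma 5.* Choose cubes $I_1,\dots,I_M\subset[0,1]^d$ at pairwise distance at least $M^{-1/d}/4$. Given $\vartheta$ and any probability measures $\sigma_i$ on $I_i$, let
$$Q\propto\sum_ia_i\sigma_i,\qquad P\propto\sum_ib_i\sigma_i .$$
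The ratio is constant on each cube, with values in $[(1+\epsilon)^{-2},(1+\epsilon)^2]$. This interval has length at most $5\epsilon$. By the choice of $\epsilon_0$, Assumption 2 holds on the union of the cubes. It extends to $[0,1]^d$ by taking $\inf_y\{f(y)+\lambda\rho(x,y)^\beta\}$ and clipping. The *label* of a point is the index of its cube.

*The amplifier can only select.* Call a run *valid* if its outputs are distinct input points. We claim that, when each $\sigma_i$ is uniform, the variable

> the output labels if the run is valid, and a failure symbol otherwise

is within total variation $\delta$ of $n+k$ i.i.d. labels from $Q$.

To see this, let each $\sigma_i$ instead be the empirical law of $J$ independent uniform points of $I_i$. Let $S$ be the set of all these points. For fixed $S$, map an output to its labels if it consists of distinct points of $S$, and to failure otherwise. Under $Q^{n+k}$, the probability of failure tends to $0$ as $J\to\infty$. So the amplifier's image under this map is within $\delta+o(1)$ of i.i.d. labels.

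Now average over $S$. Outside an event of vanishing probability, no point of $S$ is sampled twice, and the inputs can be coupled with those for uniform $\sigma_i$. The unsampled points of $S$ remain independent and uniform on their cubes. Almost surely, then, an output lies in $S$ only if it is an input. Letting $J\to\infty$ proves the claim.

If $k>N$, no run is valid. The same argument with one cube and $P=Q$ then contradicts $\delta<1$. Hence $k\le N$.

*The rule.* Given the counts, generate $A_i$ and $B_i$ uniform points in each $I_i$, and shuffle each of the two collections. Feed the first $n$ and $N$ points, respectively, to the amplifier. Let $Z_i$ count the outputs and the unfed $Q$-points in $I_i$. If there are too few points, or the run is not valid, set $Z=A$. This is a rule, and it is append-only if the amplifier is.

Let $\Lambda=\sum_ia_i\ge2n$ and $n'=\sum_iA_i$. There are too few points with probability $O(1/n+1/N)$. Otherwise, given $\vartheta$ and the two totals, $Z$ is within $\delta$ of the counts of $n'+k$ independent labels. Replacing $n'+k$ by a $\mathrm{Poi}((1+u)\Lambda)$ variable would give exactly the law of $Z^*$.

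We may assume $u\le c_0$, since the lemma is otherwise trivial. Lemma 3, with $W=k$ and $\tau=u\Lambda$, bounds the squared cost of this replacement by a constant times
$$\frac{(k-u\Lambda)^2}{\Lambda}+\frac{k^2}{n^2}+e^{-c_0n}.$$
Since $k=u\,\mathbb E\Lambda$ and $\operatorname{Var}\Lambda=n/2$, the first term has mean at most $u^2/4$. The bound on $\Delta_M$ follows. □

*Proof of Lemma 6.* For one coordinate,
$$\Delta_1=\inf_{\text{rules}}\ \sup_{\phi:\Theta\times\mathbb N\to[0,1]}\mathbb E\big[\phi(\vartheta,Z^*)-\phi(\vartheta,Z)\big].$$
The rules form a countable product of finite simplices, and the tests form a countable product of intervals. Both sets are compact and convex. The payoff is affine and continuous in each argument, by dominated convergence. Under these conditions the minimax theorem [10] lets us exchange the infimum and supremum, and both are attained. So one test $\phi$ has payoff at least $\Delta_1$ against every rule.

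Put $v=\mathbb E\phi(\vartheta,Z^*)$ and $\bar\phi(A,B)=\max_z\mathbb E[\phi(\vartheta,z)\mid A,B]$, where the maximum is over the permitted values of $z$. Then $\mathbb E\bar\phi(A,B)\le v-\Delta_1$.

Now take any rule on $M$ coordinates. Given all the counts and the output $Z$, the $\vartheta_i$ are independent, and $\phi(\vartheta_i,Z_i)$ has conditional mean at most $\bar\phi(A_i,B_i)$. By Hoeffding's inequality, each of the following fails with probability at most $\exp(-2M\Delta_1^2/9)$:
$$\sum_i\phi(\vartheta_i,Z_i)<\sum_i\bar\phi(A_i,B_i)+\frac{M\Delta_1}3,\qquad \sum_i\bar\phi(A_i,B_i)<Mv-\frac{2M\Delta_1}3,$$
$$\sum_i\phi(\vartheta_i,Z_i^*)>Mv-\frac{M\Delta_1}3 .$$
Thresholding the sum at $Mv-M\Delta_1/3$ therefore separates $(\vartheta,Z)$ from $(\vartheta,Z^*)$ with the stated probability. □

*Proof of Lemma 7.* Fix a one-coordinate rule. Let $\Delta$ be the largest total variation distance between $Z$ and $Z^*$ over the four points of $\Theta$. This is at most four times the average distance, so it suffices to prove the inequalities with $\Delta$ in place of $\Delta_1$.

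Fix the mean of $B$ at either of its two values. Let $Y$ be uniform on $\{0,1\}$ and put $a_Y=a+Y\sqrt a$. Given $Y$, let $A\sim\mathrm{Poi}(a_Y)$ and $T\sim\mathrm{Poi}(ua_Y)$ be independent, and realize $Z^*=A+T$. The posterior probabilities of $Y=1$ given $A$ and given $(A,T)$ are $\psi(A)$ and $\psi^*(Z^*)$, where
$$\operatorname{logit}\psi(x)=x\ln(1+a^{-1/2})-\sqrt a,\qquad \operatorname{logit}\psi^*(x)=\operatorname{logit}\psi(x)-u\sqrt a .$$
Both functions are increasing, and $|\psi-\psi^*|\le u\sqrt a$. Their unit increments are of order $a^{-1/2}$ within distance $O(\sqrt a)$ of $a$ and of $(1+u)a$, respectively.

Let $r=\mathbb E(\psi(A)-Y)^2$ and $r^*=\mathbb E(\psi^*(Z^*)-Y)^2$ be the two Bayes risks. Note that $\psi(A)=\mathbb E[Y\mid A,B,Z]$.

(i) We have $r\le\mathbb E(\psi^*(Z)-Y)^2\le r^*+\Delta$. Hence
$$\Delta\ge r-r^*=\mathbb E\big(\psi^*(Z^*)-\psi(A)\big)^2.$$
The Poisson covariance identity gives
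$$\mathbb E\big[(T-ua_Y)(\psi^*(Z^*)-\psi(A))\big]=\mathbb E\big[ua_Y\big(\psi^*(Z^*+1)-\psi^*(Z^*)\big)\big]\gtrsim u\sqrt a .$$
Since $\mathbb E(T-ua_Y)^2\le2ua$, Cauchy–Schwarz yields $\Delta\gtrsim u$.

(ii) Put $D=\psi(Z)-\psi(A)$. First, $D$ is small in mean square. By orthogonality, $ua\le1$ and (i),
$$\mathbb ED^2=\mathbb E(\psi(Z)-Y)^2-r\le\Delta+\mathbb E(\psi(Z^*)-Y)^2-r\le\Delta+(r^*+u^2a)-r\lesssim\Delta.\tag{13}$$
Second, for both values of the mean of $B$ we have $|\mathbb ED-m|\le\Delta$, where
$$m=\mathbb E[\psi(A+T)-\psi(A)]\ge\mathbb E\big[\mathbb 1_{T\ge1}\big(\psi(A+1)-\psi(A)\big)\big]\gtrsim u\sqrt a .$$

Let $h(j)=\mathbb E[D\mid B=j]$. This function does not depend on the mean of $B$. When $B=0$ the rule must have $Z\le A$, so $h(0)\le0$.

Define $\Phi(x)=\sum_jh(j)x^j/j!$, which equals $e^x\,\mathbb ED$ when $B$ has mean $x$. Since $b\le1/2$ and $\epsilon\le1$,
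$$(1+\epsilon)\Phi(b)-\Phi((1+\epsilon)b)\ge e^b\big(1+\epsilon-e^{\epsilon b}\big)m-C\Delta\ge\epsilon m/3-C\Delta.\tag{14}$$
In this combination the term $j=1$ cancels, so the left side equals
$$\epsilon h(0)-\sum_{j\ge2}h(j)\big((1+\epsilon)^j-(1+\epsilon)\big)\frac{b^j}{j!}.\tag{15}$$
We have $0\le(1+\epsilon)^j-(1+\epsilon)\le\epsilon2^j$. By $h(0)\le0$, Cauchy–Schwarz and (13), the expression (15) is at most
$$\epsilon\Big(\sum_jh(j)^2\frac{b^j}{j!}\Big)^{1/2}\Big(\sum_{j\ge2}\frac{(4b)^j}{j!}\Big)^{1/2}\lesssim\epsilon\,b\sqrt\Delta .$$
Comparing with (14) proves (ii).

(iii) For an append-only rule, $h(0)=0$ and $h\ge0$. Then (15) is nonpositive, and (14) gives $\epsilon m\lesssim\Delta$. □
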